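# A LINEAR-DIMENSION REDUCTION FROM SATISFIABILITY TO EXTREME Z-EIGENVALUES OF THIRD-ORDER SYMMETRIC TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Computing the largest Z-eigenvalue of an $n\times n\times n$ symmetric tensor is NP-hard, but the standard reduction turns a formula of size $N$ into a tensor of dimension about $N^2$. It therefore leaves room for algorithms with running time about $2^{\sqrt n}$. We reduce 3-SAT with $N$ variables to computing $O(N\log N)$ binary digits of the largest Z-eigenvalue of a third-order tensor of dimension $8N-5$, whose entries have $O(N\log N)$ bits. Under the Satisfiability Hypothesis of Stearns and Hunt, it follows that $n$ digits, for $n$-bit entries, cannot be computed in time $2^{n^{1-\varepsilon}}$ for any $\varepsilon>0$. Time $2^{O(n)}$ is known to suffice. Under the same hypothesis, $n^\alpha$ digits cannot be computed in time $2^{n^{(1+\alpha)/2-\varepsilon}}$ when $0<\alpha\le1$. We also show, unconditionally, that a third-order tensor can have $2^{\lfloor n/2\rfloor}-1$ local maximizers satisfying the second-order sufficient condition.

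**Key words:** *symmetric tensor, extreme Z-eigenvalue, spectral norm, exponential complexity, second-order conditions*

**Mathematics Subject Classification:** *15A18, 15A69, 68Q17, 90C60*

## 1 Introduction

The largest Z-eigenvalue of a symmetric tensor, in the sense of Qi [17] and Lim [10], is the basic quantity in best rank-1 approximation. Its complex counterpart measures the entanglement of a symmetric pure state [20]. Order three is the first case beyond matrices, and it is the subject of this paper.

Let $\mathcal A=(a_{ijk})$ be a real symmetric tensor of order three and dimension $n$, and write
$$\mathcal Ax^3=\sum_{i,j,k}a_{ijk}x_ix_jx_k,\qquad(\mathcal Ax^2)_i=\sum_{j,k}a_{ijk}x_jx_k,\qquad(\mathcal Ax)_{ij}=\sum_ka_{ijk}x_k.$$
A real number $\lambda$ is a Z-eigenvalue, with Z-eigenvector $x\in\mathbb R^n$, if $\mathcal Ax^2=\lambda x$ and $\|x\|=1$. The largest Z-eigenvalue is
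$$\lambda_{\max}(\mathcal A)=\max\{\mathcal Ax^3:\ \|x\|=1\},\tag{1.1}$$
and the smallest is $-\lambda_{\max}(\mathcal A)$. By Banach's theorem [2], $\lambda_{\max}(\mathcal A)$ is also the spectral norm, that is, the maximum of $\sum a_{ijk}x_iy_jz_k$ over unit vectors $x,y,z$.

There are efficient local methods for (1.1), such as the shifted power method of Kolda and Mayo [9]. Hao, Cui and Dai [7] proposed a feasible trust-region method whose cluster points satisfy the second-order necessary conditions, and which converges quadratically near a nondegenerate maximizer. They suggested that these conditions improve the chance of finding the extreme eigenvalue. Global methods include semidefinite relaxations [5, 14] and decision procedures over the reals, which take time $2^{O(n)}$ up to a polynomial factor in the number of digits [18]. Quadratic convergence makes further digits cheap once the right maximizer has been located. The question is how much it costs to locate it.

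For order four the answer is standard. The form $\sum_ix_i^4$ is minimized on the sphere at the vertices of a cube, so a Boolean problem in $N$ variables can be encoded in dimension $N+1$. This penalty is not available at order three. The NP-hardness proof of Nesterov [13], see also Hillar and Lim [8], uses the Motzkin–Straus formula [12] for the clique number and spends one coordinate on each edge. Its instances of dimension $n$ can be solved in time $2^{n^{1/2+o(1)}}$, because this is true of the clique problem with $n$ edges [19]. Thus that reduction cannot give a lower bound beyond this level, and we know of no earlier one that does. The same exponent occurs on the algorithmic side: Barak, Kothari and Steurer [3] solve a gap version of the related best separable state problem in time $2^{\tilde O(\sqrt n)}$.

We show that linear dimension suffices at order three if high accuracy is required. Maximizing a multilinear cubic with polynomially bounded integer coefficients over $\{-1,1\}^N$ reduces to computing $O(N\log N)$ digits of (1.1) in dimension $8N-5$. Under the Satisfiability Hypothesis [11, 19], the cost of $n$ digits is therefore $2^{n^{1+o(1)}}$ in the worst case. A parameter in the reduction trades dimension against accuracy. It improves on the exponent $1/2$ whenever $n^\alpha$ digits are required for a fixed $\alpha>0$, but not at inverse-polynomial accuracy.

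The construction has two features. First, although the penalty $|z'-z^2|^2$ for complex squaring has degree four, it agrees with a cubic up to a term vanishing to second order on the circle $|z|=1$. A similar cubic exists for a Möbius map of the circle. Second, in a chain of such penalties, the error of each one is absorbed by its predecessor. Only the first circle has to be imposed separately, and the chain traces a curve whose projection passes near all $2^N$ vertices of a cube.

Several ingredients have precedents. Plaisted [16] encoded satisfiability by high powers of a single point of the unit circle. Pardalos and Vavasis [15] used exponentially graded coefficients to place a hard problem along one nonconvex direction. Our device for imposing several norm constraints is Nesterov's form for the complete graph, with blocks in place of scalar variables.

Section 2 describes the construction. Section 3 proves its correctness and derives the lower bounds. Section 4 treats local maximizers and complex tensors, and Section 5 concludes.

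## 2 The Circle-Chain Construction

We identify $\mathbb C$ with $\mathbb R^2$ and write $\|\cdot\|$ for the Euclidean norm. A *cubic* is a real polynomial of degree at most three, and $|p|_1$ is the sum of the absolute values of the coefficients of $p$. On a cube $[-R,R]^d$ with $R\ge1$, a cubic is Lipschitz with constant $3R^2|p|_1$, even with respect to the maximum norm.

The input of the **$b$-digit problem** is a third-order symmetric tensor $\mathcal A$ whose entries are multiples of $2^{-b}$ in $[-1,1]$. The output is a rational number within $2^{-b}$ of $\lambda_{\max}(\mathcal A)$.

The problem to be encoded is
$$g^*=\max\{g(\sigma):\ \sigma\in\{-1,1\}^N\},\tag{2.1}$$
where $g$ is a multilinear cubic with integer coefficients, $|g|_1\le W$, and $N,W\ge2$ are integers. Fix an integer $K$ with $1\le K<N$. It is the number of chains, and $K=1$ gives linear dimension. Put
$$\ell=\lceil N/K\rceil,\qquad L=2\ell-2,\qquad M=KL,$$
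so that $2\le M\le2N-2$. After adding dummy variables, we index the variables of $g$ as $\sigma_{a,k}$, with $1\le a\le K$ and $0\le k<\ell$.

Let $\mu=100W$, $c=(\mu+\mu^{-1})/2$ and $s=(\mu-\mu^{-1})/2$. Then $c^2-s^2=1$. Define
$$h(z)=c+s\operatorname{Re}z,\qquad\tilde h(z)=c-s\operatorname{Re}z,\qquad v(z)=s+c\operatorname{Re}z+\mathrm i\operatorname{Im}z,$$
and consider the maps
$$T_1(z)=z^2,\qquad T_2(z)=v(z)/h(z).$$
Direct calculation gives
$$\operatorname{Re}\big(\overline{v(z)}\,v(\zeta)\big)-h(z)h(\zeta)=\operatorname{Re}(\bar z\zeta)-1,\qquad\tilde h(T_2(z))=\frac1{h(z)}.\tag{2.2}$$
On the unit circle $h\ge1/\mu$. By (2.2), $T_2$ maps the circle to itself, and there
$$|T_2(z)-T_2(\zeta)|^2=\frac{|z-\zeta|^2}{h(z)h(\zeta)}.$$
So both maps are $\mu$-Lipschitz on the circle. The inverse of $T_2$ is obtained by replacing $s$ with $-s$.

To these maps we attach the cubics
$$E_1(z,z')=|z'|^2-2\operatorname{Re}\big(\overline{z'}z^2\big)+2|z|^2-1,\tag{2.3}$$
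$$E_2(z,z')=h(z)(|z'|^2+1)-2\operatorname{Re}\big(\overline{z'}v(z)\big)+\tilde h(z')(|z|^2-1).\tag{2.4}$$
For $j>2$, let $(T_j,E_j)=(T_{j-2},E_{j-2})$. These cubics have four real variables and coefficients $O(\mu)$. Hence their Hessians have spectral norm at most $\Lambda=C_0\mu M$ on $\{|z|,|z'|\le\sqrt M\}$, where $C_0$ is an absolute positive integer. Put $\theta=1/(4\mu^2\Lambda^2)$.

**The chains.** Introduce complex variables $z_{a,j}$ for $1\le a\le K$ and $0\le j\le L$, and the sets
$$X=\Big\{z:\ |z_{a,0}|=1\text{ for all }a,\quad\sum_{a}\sum_{j\ge1}|z_{a,j}|^2=M\Big\},$$
$$\Gamma=\big\{z:\ |z_{a,0}|=1,\ \ z_{a,j}=T_j(z_{a,j-1})\text{ for all }a\text{ and }j\ge1\big\}.$$
All coordinates of a point of $\Gamma$ have modulus one, so $\Gamma\subset X$. Let $G(z)$ be the result of substituting $\operatorname{Im}z_{a,2k}$ for $\sigma_{a,k}$ in $g$. Define
$$P_1(z)=\sum_{a=1}^K\sum_{j=1}^L\theta^jE_j(z_{a,j-1},z_{a,j}),\qquad p_1=G-\kappa_1P_1.\tag{2.5}$$

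**Passing to one sphere.** Let $r=K+1$. Rescale $z$ to $y=(y_1,\dots,y_r)$, where
$$y_a=\frac{z_{a,0}}{\sqrt r}\in\mathbb C\quad(a\le K),\qquad y_r=\frac{(z_{a,j})_{a\le K,\,j\ge1}}{\sqrt{rM}}\in\mathbb C^M.$$
Then $X$ becomes $X'=\{y:\|y_a\|^2=1/r\text{ for all }a\}$. Put
$$Q(y)=\sqrt{\frac{2r}{r-1}}\;(y_ay_{a'})_{1\le a<a'\le r}.$$
Each factor $y_a$ here is a scalar, which keeps the dimension small. With a new complex vector $w$ of the same size as $Q(y)$, define
$$P_2(y,w)=\frac1{\sqrt2}-\operatorname{Re}\langle w,Q(y)\rangle,\qquad p_2=p_1-\kappa_2P_2.\tag{2.6}$$

**Homogenization.** Regard $p_2$ as a cubic in $\xi=\sqrt{2/3}\,(y,w)\in\mathbb R^{n-1}$, where
$$n=(K+1)(K+2M)+1.\tag{2.7}$$
Let $p_3(t,\xi)$ be the homogeneous cubic with $p_3(1/\sqrt2,\xi)=p_2(\xi)$. The final form is
$$F(t,\xi)=\kappa_3\,t\|\xi\|^2+p_3(t,\xi).\tag{2.8}$$

In the following summary, $C_1,\dots,C_4$ are absolute positive integers, chosen in this order in the proof of Theorem 3.6.

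---
**Algorithm 1** The reduction of (2.1) to the $b$-digit problem

**Step 0.** Given $g$, $W$ and $K$, set $\kappa_i=(NW)^{C_i\ell}$ for $i=1,2,3$.

**Step 1.** Form $F$ by (2.5), (2.6) and (2.8).

**Step 2.** Set $\nu=\lceil C_4\ell\log_2(NW)\rceil$ and $b=\nu+\lceil\log_2(40n^{3/2})\rceil$.

**Step 3.** Approximate the entries of the symmetric tensor of $2^{-\nu}F$ within $2^{-b}$ by multiples of $2^{-b}$, preserving symmetry. Call the result $\mathcal A$.

**Step 4.** Given a solution $\lambda$ of the $b$-digit problem for $\mathcal A$, output the integer nearest to $(3/2)^{3/2}2^\nu\lambda-\kappa_3/\sqrt2$.

---

## 3 Complexity Analysis

The main difficulty is that $E_1$ and $E_2$ take negative values. We must show that their weighted sum is nevertheless a valid penalty on all of $X$, and not only near $\Gamma$.

### 3.1 The penalty terms

**Lemma 3.1.** *Let $Y_0\subset Y$ be nonempty compact sets. Let $p$ and $P$ be continuous on $Y$, with $P\ge0$ on $Y$ and $P=0$ on $Y_0$. If $p\le\max_{Y_0}p+H\sqrt P$ on $Y$, then for every $\kappa>0$,*
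$$0\le\max_Y(p-\kappa P)-\max_{Y_0}p\le\frac{H^2}{4\kappa}.$$

*Proof.* Restricting to $Y_0$ gives the first inequality. The second follows from $H\sqrt P-\kappa P\le H^2/(4\kappa)$. □

For $z\ne0$ write $\hat z=z/|z|$, and put $\hat0=1$.

**Lemma 3.2.** *For all $j$ and all $|z|,|z'|\le\sqrt M$,*
$$E_j(z,z')\ge\frac1{2\mu}|z'-T_j(\hat z)|^2-\mu\Lambda^2(|z|-1)^2.\tag{3.1}$$

*Proof.* By (2.2), $|v(z)|^2=h(z)^2+|z|^2-1$. Therefore
$$E_1=|z'-T_1(z)|^2-(|z|^2-1)^2,$$
$$E_2=h(z)\,|z'-T_2(z)|^2+(|z|^2-1)\Big(\tilde h(z')-\frac1{h(z)}\Big),$$
where the second formula holds whenever $h(z)>0$, and in particular near the circle.

Let $e=|z'-T_j(\hat z)|$. The formulas show that $E_j(\hat z,z')\ge e^2/\mu$. By (2.2), every term in them vanishes to second order at $(\hat z,T_j(\hat z))$. The full gradient of $E_j$ is thus zero at that point, and $\|\nabla E_j(\hat z,z')\|\le\Lambda e$. Put $d=|z-\hat z|=\big||z|-1\big|$. Taylor's theorem gives
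$$E_j(z,z')\ge\frac{e^2}\mu-\Lambda ed-\frac\Lambda2d^2\ge\frac{e^2}{2\mu}-\frac{\mu\Lambda^2+\Lambda}2d^2,$$
which implies (3.1). □

The negative term in (3.1) measures the distance from $z$ to the circle. In a chain, this distance is controlled by the preceding link.

**Lemma 3.3.** *The cubic $P_1$ vanishes on $\Gamma$. For every $z\in X$,*
$$P_1(z)\ge\gamma\operatorname{dist}(z,\Gamma)^2,\qquad\text{where}\quad\gamma=\frac{\theta^L}{4\mu L^2(2\mu)^{2L}}.\tag{3.2}$$

*Proof.* The first claim follows from the formulas in the proof of Lemma 3.2. For the second, fix a chain and omit its index $a$. Let $e_0=0$ and $e_j=|z_j-T_j(\hat z_{j-1})|$. Since $|z_0|=1$ and $|T_j(\hat z_{j-1})|=1$, we have $\big||z_j|-1\big|\le e_j$ for all $j$. Lemma 3.2 and the identity $\theta\mu\Lambda^2=1/(4\mu)$ give
$$\sum_{j=1}^L\theta^jE_j(z_{j-1},z_j)\ge\sum_{j=1}^L\theta^j\Big(\frac{e_j^2}{2\mu}-\mu\Lambda^2e_{j-1}^2\Big)\ge\frac{\theta^L}{4\mu}\sum_{j=1}^Le_j^2.\tag{3.3}$$

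Let $\zeta_0=z_0$, $\zeta_j=T_j(\zeta_{j-1})$ and $d_j=|z_j-\zeta_j|$. As $\hat z_j$ is a nearest point of the circle to $z_j$, we have $|\hat z_j-\zeta_j|\le2d_j$. Hence $d_j\le e_j+2\mu d_{j-1}$, with $d_0=0$. It follows that $d_j\le(2\mu)^L\sum_ie_i$, and so
$$\sum_jd_j^2\le L^2(2\mu)^{2L}\sum_je_j^2.$$
Combining this with (3.3) and summing over the chains proves (3.2). □

Next we show that $\Gamma$ represents every Boolean assignment.

**Lemma 3.4.** *We have $g^*-0.09\le\max_\Gamma G\le g^*$.*

*Proof.* On $\Gamma$, all arguments of $g$ lie in $[-1,1]$. A multilinear function attains its maximum over a cube at a vertex, which gives the upper bound.

For the lower bound, fix a chain and signs $\sigma_0,\dots,\sigma_{\ell-1}$. We construct an orbit $\zeta_j=T_j(\zeta_{j-1})$ on the circle such that
$$|\zeta_{2k}-\mathrm i\sigma_k|\le3/\mu\qquad(0\le k<\ell).\tag{3.4}$$
We work backwards from $\zeta_L=\mathrm i\sigma_{\ell-1}$. Suppose that $k\ge1$ and that $\zeta_{2k}$ satisfies (3.4). Then $\beta=\operatorname{Re}\zeta_{2k}\le1/2$, so $c-s\beta\ge\mu/4$. For $\zeta_{2k-1}=T_2^{-1}(\zeta_{2k})$ we obtain
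$$|\zeta_{2k-1}+1|^2=2+2\,\frac{c\beta-s}{c-s\beta}=\frac{2(c-s)(1+\beta)}{c-s\beta}\le\frac{12}{\mu^2}.$$
Choose a square root $\zeta_{2k-2}$ of $\zeta_{2k-1}$ with $\sigma_{k-1}\operatorname{Im}\zeta_{2k-2}\ge0$. Then $|\zeta_{2k-2}+\mathrm i\sigma_{k-1}|\ge\sqrt2$, and
$$|\zeta_{2k-2}-\mathrm i\sigma_{k-1}|=\frac{|\zeta_{2k-1}+1|}{|\zeta_{2k-2}+\mathrm i\sigma_{k-1}|}\le\frac{\sqrt6}\mu.$$
This proves (3.4). Apply it to each chain with the signs of a maximizer of (2.1). The resulting point of $\Gamma$ has $G\ge g^*-9W/\mu=g^*-0.09$. □

**Lemma 3.5.** *(i) On the sphere $t^2+\|\xi\|^2=3/2$, the function $P_3=1/\sqrt2-t\|\xi\|^2$ vanishes on $Z=\{t=1/\sqrt2,\ \|\xi\|=1\}$ and satisfies*
$$P_3\ge\operatorname{dist}((t,\xi),Z)^2/30.$$

*(ii) On the sphere $\|y\|^2+\|w\|^2=3/2$,*
$$P_2\ge\operatorname{dist}(y,X')^2/(21r).$$
*For $y\in X'$, the point $(y,Q(y)/\sqrt2)$ lies on this sphere and is a zero of $P_2$.*

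*Proof.* If $t^2+S=3/2$ and $S\ge0$, then
$$\frac1{\sqrt2}-tS=\Big(t-\frac1{\sqrt2}\Big)^2(t+\sqrt2),\qquad|S-1|\le2\Big|t-\frac1{\sqrt2}\Big|.\tag{3.5}$$
Since $t+\sqrt2>1/6$ and $|\sqrt S-1|\le|S-1|$, part (i) follows.

For (ii), let $m_a=\|y_a\|^2$, $S=\sum m_a$, $D=\sum(m_a-S/r)^2$ and $t=\|w\|$. Then
$$\|Q(y)\|^2=\frac{2r}{r-1}\sum_{a<a'}m_am_{a'}=S^2-\frac r{r-1}D.$$
In particular $\|Q(y)\|=1$ on $X'$, which proves the last assertion. As $S\le3/2$, we also have $S-\|Q(y)\|\ge D/3$. By (3.5),
$$P_2\ge\frac1{\sqrt2}-t\|Q(y)\|\ge\sqrt2\Big(t-\frac1{\sqrt2}\Big)^2+\frac{tD}3.$$
On the other hand,
$$\operatorname{dist}(y,X')^2=\sum_a\big(\sqrt{m_a}-r^{-1/2}\big)^2\le\min\Big\{rD+(S-1)^2,\ \frac52\Big\}.$$
If $t\ge1/2$, then $P_2\ge(S-1)^2/4+D/6$. If $t<1/2$, then $P_2>0.06$. Since $r\ge2$, the claimed inequality holds in both cases. □

### 3.2 The reduction and the lower bounds

The following theorem needs no complexity assumption.

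**Theorem 3.6.** *For every $1\le K<N$, Algorithm 1 outputs $g^*$. Apart from its one call to the $b$-digit problem, it runs in time polynomial in $N$ and $\log W$. That call has*
$$n\le10KN,\qquad b=O\Big(\frac NK\log(NW)\Big).\tag{3.6}$$
*For $K=1$, the dimension is $n=8N-5$.*

*Proof.* The statements about $n$ follow from (2.7), $K\le N-1$ and $M\le2N-2$, where $M=2N-2$ if $K=1$. The bound on $b$ follows from Step 2.

Write $U=(NW)^\ell$. The definitions of $\mu$, $\Lambda$ and $\theta$ show that $1/\gamma\le U^{O(1)}$. We apply Lemma 3.1 three times.

First take $Y=X$, $Y_0=\Gamma$, $p=G$ and $P=P_1$. By Lemma 3.3, the hypothesis holds with $H=3MW/\sqrt\gamma\le U^{O(1)}$. For a large enough $C_1$,
$$0\le\max_Xp_1-\max_\Gamma G\le0.05.\tag{3.7}$$

Next take the sphere in Lemma 3.5(ii), with $Y_0=\{(y,Q(y)/\sqrt2):y\in X'\}$, $p=p_1$ and $P=P_2$. The cubic $p_1$ depends only on $y$, and in these variables $|p_1|_1\le U^{O(1)}$. So the hypothesis holds with $H\le U^{O(1)}$. For a large enough $C_2$,
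$$0\le\max_{\|\xi\|=1}p_2-\max_Xp_1\le0.05.\tag{3.8}$$

Finally take the sphere in Lemma 3.5(i), with $Y_0=Z$, $p=p_3$ and $P=P_3$. Again $H\le U^{O(1)}$. Since $p_3-\kappa_3P_3=F-\kappa_3/\sqrt2$ and $F$ is homogeneous, the penalized maximum is
$$V=(3/2)^{3/2}\max_{\|x\|=1}F(x)-\kappa_3/\sqrt2.$$
For a large enough $C_3$,
$$0\le V-\max_{\|\xi\|=1}p_2\le0.05.\tag{3.9}$$
Lemma 3.4 and (3.7)–(3.9) give $|V-g^*|\le0.15$.

Choose $C_4$ so that $2^\nu\ge2|F|_1$. The entries of $\mathcal A$ then lie in $[-1,1]$. An entrywise error of $2^{-b}$ changes a cubic form by at most $n^{3/2}2^{-b}$ on the unit sphere. Hence the number rounded in Step 4 differs from $V$ by at most
$$(3/2)^{3/2}\,2^{\nu-b}(n^{3/2}+1)\le0.1.$$
It is therefore within $1/4$ of the integer $g^*$.

There are polynomially many coefficients in $F$. Each is given by an explicit formula in rational numbers with $O(b)$ bits and their square roots. They and the number in Step 4 can be evaluated to the required accuracy in polynomial time. □

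To state a lower bound, we use the Satisfiability Hypothesis of Stearns and Hunt [19], in the form given in [11].

**Assumption 3.7.** For every $\varepsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{N^{1-\varepsilon}})$.

**Theorem 3.8.** *Suppose that Assumption 3.7 holds. Let $0<\alpha\le1$ and $\varepsilon>0$. Then the $\lceil n^\alpha\rceil$-digit problem in dimension $n$ cannot be solved in time*
$$O\big(2^{\,n^{(1+\alpha)/2-\varepsilon}}\big).$$
*In particular, the $n$-digit problem cannot be solved in time $O(2^{n^{1-\varepsilon}})$.*

*Proof.* We may assume that $\varepsilon<1/2$. Consider a 3-CNF formula in $N$ variables. After removing repetitions and tautologies, it has $O(N^3)$ clauses, each on distinct variables. Write its literals as $\pm\sigma_i$, with the value $1$ meaning true, and put
$$g(\sigma)=-\sum_{\text{clauses }C}\ \prod_{u\in C}(1-u).\tag{3.10}$$
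This is a multilinear cubic with $W=O(N^3)$. We have $g^*=0$ if the formula is satisfiable and $g^*\le-1$ otherwise.

Let
$$n_0=\big\lceil N^{2/(1+\alpha)}\log^3N\big\rceil,\qquad K=\lfloor n_0/(10N)\rfloor.$$
For large $N$ we have $1\le K<N$. Theorem 3.6 gives a tensor of dimension at most $n_0$, with
$$b=O(N^2\log N/n_0)=o(n_0^\alpha).$$
Pad it with zeros to dimension $n_0$. This does not change $\lambda_{\max}$, which is nonnegative. An algorithm with the stated running time would now decide the formula in time $O(2^{N^{1-\varepsilon/2}})$, contrary to Assumption 3.7. □

For comparison, the solvability of a bounded number of polynomial equations and inequalities of bounded degree in $n$ real variables can be decided in time $2^{O(n)}$ times a polynomial in the bit length [18]. Bisection in $\tau$ on the system $\|x\|^2=1$, $\mathcal Ax^3\ge\tau$ thus solves the $n$-digit problem in time $2^{O(n)}$. The power of $n$ in Theorem 3.8 is therefore optimal for $\alpha=1$.

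## 4 Local Maximizers and Complex Tensors

A Z-eigenpair $(\lambda,x)$ satisfies the second-order sufficient condition for (1.1) if
$$d^{\mathrm T}(2\mathcal Ax-\lambda I)d<0\quad\text{for all }d\ne0\text{ with }x^{\mathrm T}d=0.\tag{4.1}$$
This is the hypothesis for quadratic convergence in [7]. The necessary condition is the corresponding weak inequality.

A generic third-order symmetric tensor has $2^n-1$ complex eigenvector lines [4]. Points satisfying (4.1) persist under perturbation, and for $n\ge2$ each line contains at most one of them. So there are at most $2^n-1$ such points. For a Gaussian tensor, their expected number is only $\exp\big((\frac12\log2-\frac13+o(1))n\big)$, about $1.013^n$ [1].

Closing a chain of squarings into a cycle gives many more. The form below is a real variant of the Klein cubic $\sum_jz_j^2z_{j+1}$, whose large cyclic symmetry group is classical; see [6].

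**Theorem 4.1.** *For every $n\ge4$, there is a third-order symmetric tensor of dimension $n$ with at least $2^{\lfloor n/2\rfloor}-1$ global maximizers satisfying (4.1). There is also one with at least this many local maximizers satisfying (4.1), exactly one of which is global.*

*Proof.* Let $k=\lfloor n/2\rfloor$. Adding an unused coordinate preserves (4.1) when $\lambda>0$, so we may assume that $n=2k$. For positive weights $\omega_j$, define
$$\mathcal Az^3=\sum_{j=0}^{k-1}\omega_j\operatorname{Re}\big(z_j^2\,\overline{z_{j+1}}\big),\qquad z\in\mathbb C^k,$$
with indices modulo $k$. Replacing each $z_j$ by $|z_j|$ does not decrease this form. So it has a global maximizer $u$ on the sphere with nonnegative real coordinates and value $\lambda>0$. The eigenvalue equations are
$$\omega_{j-1}u_{j-1}^2+2\omega_ju_ju_{j+1}=3\lambda u_j.$$
Thus $u_{j-1}>0$ implies $u_j>0$, and all coordinates are positive. Whenever $\eta^{2^k-1}=1$, the isometry $z_j\mapsto\eta^{2^j}z_j$ preserves the form. The orbit of $u$ consists of $2^k-1$ distinct global maximizers.

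We now choose the weights so that (4.1) holds. The point $u/\lambda$ is critical for $\Phi(z)=\mathcal Az^3/3-\|z\|^2/2$, with Hessian $(2\mathcal Au-\lambda I)/\lambda$. This matrix preserves $u^\perp$ and is negative semidefinite there. It suffices to make it nonsingular. In the coordinates $z_j=e^{\rho_j+\mathrm i\varphi_j}$,
$$\Phi=\frac13\sum_j\omega_je^{2\rho_j+\rho_{j+1}}\cos(2\varphi_j-\varphi_{j+1})-\frac12\sum_je^{2\rho_j}.$$
At $\varphi=0$ the Hessian is block diagonal. Its $\varphi$-block is negative definite, since the cyclic linear system $\varphi_{j+1}=2\varphi_j$ has only the zero solution.

For the $\rho$-block, consider the map $(\rho,\omega)\mapsto\nabla_\rho\Phi$ at $\varphi=0$. Its derivative in $\omega$ is $2I+\Pi$ times a positive diagonal matrix, where $\Pi$ is a cyclic shift. This derivative is invertible. By the parametric form of Sard's theorem, for almost every $\omega$ the $\rho$-block is nonsingular at every zero of the map. Such a choice proves the first claim.

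For the second, add $\delta(u^{\mathrm T}x)^3$ to the form, with $\delta>0$ small. Then $u$ is the unique global maximizer, and all points of the orbit persist as local maximizers satisfying (4.1), by the implicit function theorem. □

A point satisfying only the necessary condition need not be a local maximizer. Deciding whether it is one also encodes satisfiability in linear dimension.

**Corollary 4.2.** *From a 3-CNF formula in $N\ge2$ variables, one can construct in polynomial time a rational third-order symmetric tensor of dimension $16N-9$ for which the first coordinate vector satisfies the second-order necessary conditions. This vector is a local maximizer of (1.1) if and only if the formula is unsatisfiable.*

*Proof.* Apply Algorithm 1 to (3.10) with $K=1$. Choose a rational $\tau>0$ with $O(b)$ bits such that $(3/2)^{3/2}2^\nu\tau-\kappa_3/\sqrt2$ is within $0.1$ of $-1/2$. By the proof of Theorem 3.6, the ratio $\rho=\lambda_{\max}(\mathcal A)/\tau$ is greater than $1$ if the formula is satisfiable and less than $1$ otherwise.

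Consider the form
$$t^3+\frac32t\|x\|^2+\frac3{2\tau}w^{\mathrm T}\mathcal Ax^2,\qquad(t,x,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^n.$$
On the unit sphere near $(1,0,0)$, it equals
$$1-\frac32\Big(\|w\|^2-\frac1\tau w^{\mathrm T}\mathcal Ax^2+\frac14\|x\|^4\Big)+o(\|w\|^2+\|x\|^4).$$
The second-order necessary conditions follow. By Banach's theorem, the bracket is at least $\|w\|^2-\rho\|w\|\|x\|^2+\|x\|^4/4$. If $\rho<1$, this is positive definite in $(\|w\|,\|x\|^2)$, and the point is a strict local maximizer.

If $\rho>1$, let $u$ maximize (1.1), and take $x=\delta u$ and $w=\delta^2u/2$. The bracket equals $(1-\rho)\delta^4/2<0$, so the point is not a local maximizer. □

Finally, let $\|B\|_{\mathbb C}$ be the maximum of $|B|$ on the complex unit sphere, for a cubic form $B$. By the complex case of Banach's theorem, this quantity determines the geometric measure of entanglement [20] of the corresponding normalized symmetric tripartite state. One additional coordinate transfers our reduction to it. Below, $\|\cdot\|_F$ is the Frobenius norm.

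**Proposition 4.3.** *Let $\mathcal A$ be a real third-order symmetric tensor, let $\kappa>0$, and put $B(t,\xi)=\kappa t\,\xi^{\mathrm T}\xi+\mathcal A\xi^3$ on $\mathbb C^{n+1}$. Then, for an absolute constant $C$,*
$$0\le(3/2)^{3/2}\|B\|_{\mathbb C}-\frac\kappa{\sqrt2}-\lambda_{\max}(\mathcal A)\le\frac{C\|\mathcal A\|_F^2}\kappa.$$

*Proof.* For the lower bound, take $t=1/\sqrt2$ and let $\xi$ maximize (1.1).

For the upper bound, let $S=\|\xi\|^2$ and $|t|^2+S=3/2$. Choose $\varphi$ with $e^{-2\mathrm i\varphi}\xi^{\mathrm T}\xi\ge0$, and write $\xi=e^{\mathrm i\varphi}(x+\mathrm iy)$ with $x,y$ real. Then $|\xi^{\mathrm T}\xi|=S-2\|y\|^2$. By (3.5),
$$P:=\frac1{\sqrt2}-|t|\,|\xi^{\mathrm T}\xi|\ge\sqrt2\Big(|t|-\frac1{\sqrt2}\Big)^2+2|t|\|y\|^2.$$
The squared distance from $\xi$ to the set of unimodular multiples of real unit vectors is at most $\|y\|^2+(|S-1|+\|y\|^2)^2$. The cases $|t|\ge1/2$ and $|t|<1/2$ show, as in Lemma 3.5, that this is $O(P)$. Hence
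$$|\mathcal A\xi^3|\le\lambda_{\max}(\mathcal A)+O\big(\|\mathcal A\|_F\sqrt P\big).$$
Since $|B|\le\kappa/\sqrt2-\kappa P+|\mathcal A\xi^3|$, maximizing over $P\ge0$ completes the proof. □

With $\kappa=2^{O(b+\log n)}$, the $b$-digit problem thus reduces to computing $O(b+\log n)$ digits of a complex spectral norm in dimension $n+1$.

## 5 Conclusions

We have encoded cubic Boolean optimization, and hence 3-SAT, in the largest Z-eigenvalue of a third-order symmetric tensor of linear dimension. Under the Satisfiability Hypothesis, this determines the power of $n$ in the exponent of the running time of the $n$-digit problem. We have also shown that the second-order sufficient condition can leave $2^{\lfloor n/2\rfloor}-1$ candidates, about the square root of the generic number of eigenvectors.

The linear-dimension reduction needs entries and answers with $O(N\log N)$ bits. At inverse-polynomial accuracy, Theorem 3.6 gives only quadratic dimension. We leave open whether linear dimension is possible at that accuracy, and whether the exponent $(1+\alpha)/2$ in Theorem 3.8 can be raised for $\alpha<1$.
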